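\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\CAT}{{\rm CAT}}
\newcommand{\diam}{{\rm diam}}
\newcommand{\id}{{\rm id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\htop}{h_{\rm top}}

\begin{document}

\begin{center}
\LARGE
{\sf Chaos and Universality of Cyclic Projections\\ \medskip
in $\CAT(\kappa)$ Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how far a product of metric projections in a $\CAT(\kappa)$ space with
$\kappa>0$ can be from a nonexpansive map. If the convex sets share a point,
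one change of metric makes all such products nonexpansive. Without a common
point, products of positive topological entropy occur wherever a Riemannian
manifold has a positive sectional curvature. Our main theorem concerns an
arbitrarily small ball in a positively curved manifold of dimension $m+1\ge3$,
such as $SU(2)$. There, every orientation-preserving smooth embedding of the
$m$-disc into itself is smoothly conjugate to a restriction of an iterate of
the cyclic projection map of three smooth convex bodies.
\end{abstract}

\section{Introduction}

The method of cyclic projections looks for a common point of closed convex
sets $C_1,\dots,C_k$ by projecting onto each of them in turn. Writing $P_C$
for the nearest point map of $C$, it generates the sequence
\begin{equation}\label{eq:cyclic}
x_n=T^n(x_0),\qquad T=P_{C_k}\cdots P_{C_2}P_{C_1}.
\end{equation}
The case $k=2$ is the alternating projection method of von Neumann \cite{vN}.
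In a Hilbert space the outcome is simple, whether or not the sets meet.
In \cite{Bre}, Br\`egman obtained weak convergence to a common point when
there is one. In \cite{GPR}, Gubin, Polyak and Raik showed that $\{x_n\}$
converges weakly to a fixed point of $T$ as soon as one of the sets is bounded.
In \cite{Bau}, Bauschke proved that $\{x_n\}$ is always asymptotically regular,
that is, $d(x_n,x_{n+1})\to0$.

Ba\v{c}\'ak, Searston and Sims \cite{BSS} carried the method over to $\CAT(0)$
spaces. In \cite{LP}, Lytchak and Petrunin found that Bauschke's theorem fails
there: for three suitable sets in a singular $\CAT(0)$ space, $T$ rotates a
disc by a prescribed angle. To our knowledge, this is the most complicated
recurrent behavior of $T$ exhibited so far. Chaos is impossible in that
setting, because projections in $\CAT(0)$ spaces are nonexpansive.

Spheres, the group $SU(2)$ and the pure state spaces of matrix algebras are
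$\CAT(\kappa)$ spaces with $\kappa>0$, and their projections can increase
distances. In \cite{CJL}, Choi, Ji and Lim proved that alternating projections
between two intersecting sets nevertheless $\Delta$-converge if the space has
diameter less than $\pi/(2\sqrt\kappa)$, and they stressed that
nonexpansiveness is not needed for this; see also \cite{ALN}. A single
projection in such a space is Lipschitz \cite{AFLN}. In \cite{LL}, Lauster and
Luke treated compositions by means of almost nonexpansive maps, with error
factors which multiply under composition, and obtained local linear
convergence under metric subregularity.

These works show how to get around the loss of nonexpansiveness. Here we ask
what is actually lost: \emph{can the small expansions of the individual
projections accumulate, and if so, which dynamical systems can they produce?}
The answer has three parts.

First, nothing accumulates if the sets have a common point $z$. Dividing the
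length element by $\cos(\sqrt\kappa\,d(\cdot,z))$ makes all the projections
nonexpansive at once, and products of any length obey the same sharp Lipschitz
bound as one projection. Secondly, no change of metric can help in general: a
Riemannian manifold has non-positive sectional curvature if and only if,
locally, all products of projections have zero topological entropy. Thirdly,
and this is our main result, in positive curvature and dimension $m+1\ge3$ the
iteration \eqref{eq:cyclic} is universal already for $k=3$. Given any ball and
any orientation-preserving smooth embedding $f$ of the closed $m$-disc $\D$
into itself, there are three smooth convex bodies in the ball, an integer $N$
and a smooth embedding $\iota:\D\to\partial C_3$ such that
\[
(P_{C_3}P_{C_2}P_{C_1})^N\circ\iota=\iota\circ f.
\]
The conjugacy is exact, the disc has full dimension in $\partial C_3$, and two
sets do not suffice.

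Section 2 collects the facts we use about $\CAT(\kappa)$ spaces, convex bodies
and entropy. Section 3 treats sets with a common point
(Theorem \ref{thm:common}) and then characterizes non-positive curvature
(Theorem \ref{thm:entropy}). Section 4 contains the universality theorem
(Theorem \ref{thm:main}), its consequences (Corollary \ref{cor:chaos}) and the
example of $SU(2)$.

\section{Preliminary}

\subsection{$\CAT(\kappa)$ spaces}

Our reference is \cite{BH}. Throughout, $\kappa>0$,
$D_\kappa=\pi/\sqrt\kappa$, and convex sets are non-empty. Let $(M,d)$ be a
complete $\CAT(\kappa)$ space with $\diam(M)<D_\kappa/2$. Two points $x,y$ are
joined by a unique geodesic $[x,y]$, balls are convex, and every $x$ has a
unique nearest point $P_C(x)$ in each closed convex set $C$. A
\textit{product of projections} is a finite composition of such maps $P_C$,
with repetitions allowed. A sequence $\{x_n\}$ \textit{$\Delta$-converges} to
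$x$ if, for every subsequence $\{x_{n_j}\}$, the point $x$ is the unique
minimizer of $\limsup_j d(\cdot,x_{n_j})$.

\begin{proposition}[{\cite[Theorem 3.7]{CJL}}]\label{prop:CJL}
If $A,B\subseteq M$ are closed and convex and $A\cap B\ne\emptyset$, then for
each $x\in M$ the sequence $\{(P_BP_A)^n(x)\}$ $\Delta$-converges to a point
$P_\infty(x)\in A\cap B$.
\end{proposition}

For $\kappa=1$, the \textit{Euclidean cone} $\widehat M$ is
$[0,\infty)\times M$, with $\{0\}\times M$ collapsed to a point and with the
metric
\[
\widehat d\big((s,x),(t,y)\big)^2=s^2+t^2-2st\cos d(x,y).
\]

\begin{proposition}[{\cite[I.5.9, II.2.4, II.3.14]{BH}}]\label{prop:cone}
The cone $\widehat M$ is a complete $\CAT(0)$ space. Hence the projection $P$
onto a closed convex subset of $\widehat M$ is nonexpansive, and
$\widehat d(a,Pa)^2+\widehat d(Pa,b)^2\le\widehat d(a,b)^2$ for all
$a\in\widehat M$ and all $b$ in that subset.
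\end{proposition}

\subsection{Convex bodies in Riemannian manifolds}

Smooth means $C^\infty$. By a \textit{small ball} in a smooth Riemannian
manifold we mean a compact convex ball $M$ which is a $\CAT(\kappa)$ space with
$\diam(M)<D_\kappa/2$ for some $\kappa>0$, on which $d^2$ is smooth and each
function $d(x,\cdot)^2$ has positive definite Hessian. All sufficiently small
closed balls about a given point are of this kind. If the sectional curvature
is non-positive, they are moreover $\CAT(0)$ \cite[II.1A.6]{BH}.

A \textit{smooth convex body} in $M$ is a compact set
$C=\{x\in V\,;\,F(x)\le0\}$, where $V\subseteq{\rm int}\,M$ is an open convex
ball and the \textit{defining function} $F$ is smooth, is negative somewhere,
and has positive definite Hessian. Such a set is convex, and $\partial C$ is a
smooth hypersurface with positive definite shape operator. We use two standard
facts. Let $x\in{\rm int}\,M\setminus C$ and $q\in\partial C$.

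\begin{itemize}
\item[(B1)] We have $P_C(x)=q$ if and only if the differential of $d(x,\cdot)$
at $q$ is a negative multiple of $\dd F(q)$. In that case
$d(x,\cdot)|_{\partial C}$ has positive definite Hessian at $q$. So, by the
implicit function theorem, $P_C$ is smooth near $x$, depends smoothly on
parameters in $F$, and changes little in $C^1$ when $F$ changes little in
$C^2$.
\item[(B2)] Let $\nu$ and $S$ be the outward unit normal and the shape operator
at $q=P_C(x)$, and let $x=\exp_q(\ell\nu)$ with $\ell=d(x,q)$. On the
orthogonal complement of this geodesic, $\dd P_C(x)$ is the inverse of the map
$J(0)\mapsto J(\ell)$, where $J$ runs over the normal Jacobi fields with
$J'(0)=SJ(0)$.
\end{itemize}

\begin{lemma}\label{lem:body}
Let $q\in{\rm int}\,M$, let $\nu$ be a unit vector at $q$, and let $S_0$ be a
positive definite symmetric operator on $\nu^\perp$. For every sufficiently
small $r>0$ and all symmetric $S$ near $S_0$, there is a smooth convex body in
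$\overline B(q,r)$ whose boundary passes through $q$ with outward normal $\nu$
and shape operator $S$. Its defining function depends smoothly on $S$.
\end{lemma}

\begin{proof}
In normal coordinates $(\xi,t)\in\nu^\perp\oplus\R\nu$ at $q$, put
\[
a=t+\tfrac12t^2+\tfrac12\langle S\xi,\xi\rangle,\qquad b=|\xi|^2+t^2-r^2 .
\]
For small $r$ both have positive definite Hessian on $V=B(q,2r)$. Take a smooth
convex function $\mu$ with $\mu(s)=|s|$ for $|s|\ge r^2/2$, and let
$F=\frac12(a+b+\mu(a-b))$. Since $|\mu'|\le1$ and $\mu''\ge0$, the Hessian of
$F$ is positive definite. Finally, $F\ge b$ on $V$ and $F=a$ near $q$.
\end{proof}

\subsection{Topological entropy}

\begin{proposition}[\cite{KH}]\label{prop:ent}
Let $T$ be a continuous self-map of a compact metric space, with topological
entropy $\htop(T)$.
\begin{itemize}
\item[\rm(i)] The entropy is invariant under topological conjugacy, does not
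increase on restriction to a closed invariant set, and satisfies
$\htop(T^n)=n\htop(T)$. It vanishes if $T$ is nonexpansive.
\item[\rm(ii)] If all recurrent points of $T$ are fixed, then $\htop(T)=0$.
\item[\rm(iii)] If the space is an interval with disjoint closed subintervals
$J_1,J_2$ such that $T(J_1)\cap T(J_2)\supseteq J_1\cup J_2$, then
$\htop(T)\ge\log2$.
\end{itemize}
\end{proposition}

Part (ii) is a consequence of the variational principle and the Poincar\'e
recurrence theorem.

\section{Products of Projections in $\CAT(\kappa)$ Spaces}

We begin with two estimates for a single projection. The second is well known,
and the passage to the cone is a standard device; it is used for fixed point
problems in \cite{Cone}, for example.

\begin{lemma}\label{lem:one}
Let $M$ be a complete $\CAT(1)$ space with $\diam(M)<\pi/2$, let $C\subseteq M$
be closed and convex, and let $P=P_C$. For $x,y\in M$ and $z\in C$,
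\begin{gather}
\cos d(x,C)\,\cos d(y,C)\,\sin^2\frac{d(Px,Py)}2\le\sin^2\frac{d(x,y)}2,
\label{eq:two}\\
\cos d(x,z)\le\cos d(x,C)\,\cos d(Px,z).\label{eq:pyth}
\end{gather}
\end{lemma}

\begin{proof}
The cone $\widehat C$ is closed and convex in $\widehat M$. Minimizing
$1+t^2-2t\cos d(x,c)$ over $t\ge0$ and $c\in C$ shows that its nearest point to
$(1,x)$ is $(\cos d(x,C),Px)$. Since
\[
\widehat d\big((s,x),(t,y)\big)^2=(s-t)^2+4st\sin^2\frac{d(x,y)}2,
\]
nonexpansiveness in the cone gives \eqref{eq:two}. The last inequality of
Proposition \ref{prop:cone}, for $a=(1,x)$ and $b=(1,z)$, is \eqref{eq:pyth}.
\end{proof}

For $z\in M$ we define
\[
d_z(x,y)=\inf_c\int\frac{|c'(t)|}{\cos(\sqrt\kappa\,d(c(t),z))}\,\dd t,
\]
where $c$ runs over the Lipschitz curves in $M$ from $x$ to $y$ and $|c'|$ is
the metric speed. This metric is bi-Lipschitz equivalent to $d$.

\begin{theorem}\label{thm:common}
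Let $M$ be a complete $\CAT(\kappa)$ space with $\diam(M)<D_\kappa/2$, and let
$z\in M$. Every product $T$ of projections onto closed convex sets containing
$z$ is nonexpansive for $d_z$. In particular, for $r<D_\kappa/2$,
\begin{equation}\label{eq:lip}
d(Tx,Ty)\le\frac{d(x,y)}{\cos(\sqrt\kappa\,r)}
\qquad\text{whenever } d(x,z),\,d(y,z)\le r .
\end{equation}
The constant is optimal even for a single projection.
\end{theorem}

\begin{proof}
Rescale so that $\kappa=1$. Let $z\in C$ and let $c$ be a Lipschitz curve. By
\eqref{eq:two}, the curve $P_C\circ c$ is Lipschitz with speed at most
$|c'|/\cos d(c,C)$. With \eqref{eq:pyth} this gives, almost everywhere,
\[
\frac{|(P_C\circ c)'|}{\cos d(P_C\circ c,z)}
\le\frac{|c'|}{\cos d(c,C)\cos d(P_C\circ c,z)}
\le\frac{|c'|}{\cos d(c,z)} .
\]
Hence $P_C$ is nonexpansive for $d_z$, and so is $T$. We have $d\le d_z$, and
$d_z\le d/\cos r$ on the convex ball $\overline B(z,r)$. This proves
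\eqref{eq:lip}.

For optimality, let $z$ lie on the equator of $\mathbb S^2$ and let $x$ lie due
north of $z$ at latitude $r'<r$. Let $M$ be a ball of radius slightly larger
than $r'/2$ about the midpoint of $[z,x]$, and let $C$ be the part of the
equator in $M$. As $y\to x$ along the circle of latitude,
$d(P_Cx,P_Cy)/d(x,y)\to1/\cos r'$.
\end{proof}

\begin{remark}
On a hemisphere with pole $z$, the length element of $d_z$ is that of the
hemisphere model of hyperbolic space. The same weight occurs in the maximum
principle of J\"ager and Kaul \cite{JK}, and conformal changes of
$\CAT(\kappa)$ balls are studied in \cite{LS}. In contrast to the composition
rule in \cite[Lemma 9]{LL}, the bound \eqref{eq:lip} does not depend on the
number of factors. It therefore survives a passage to the limit.
\end{remark}

\begin{corollary}
The map $P_\infty$ of Proposition \ref{prop:CJL} is a retraction of $M$ onto
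$A\cap B$ with Lipschitz constant at most $1/\cos(\sqrt\kappa\,\diam(M))$.
\end{corollary}

\begin{proof}
Clearly $P_\infty$ fixes $A\cap B$ pointwise. Let $\kappa=1$, let $x,y\in M$,
and put $x_n=(P_BP_A)^n(x)$, $\bar x=P_\infty(x)$, $\bar y=P_\infty(y)$ and
$G=[\bar x,\bar y]$. Suppose that $P_G(x_n)\to q\ne\bar x$ along a subsequence.
Then \eqref{eq:pyth}, with $C=G$ and $z=\bar x$, gives
$\limsup d(x_n,q)<\limsup d(x_n,\bar x)$ along it, against
$\Delta$-convergence. Since $G$ is compact, $P_G(P_BP_A)^n(x)\to\bar x$.
Likewise $P_G(P_BP_A)^n(y)\to\bar y$. Now apply \eqref{eq:lip} with $z=\bar x$.
\end{proof}

From now on the sets need not meet. For two sets, the classical monotonicity of
the step lengths still rules out chaos.

\begin{proposition}\label{prop:twosets}
Let $A,B$ be closed convex subsets of a compact $\CAT(\kappa)$ space $M$ with
$\diam(M)<D_\kappa/2$. Then $\htop(P_BP_A)=0$.
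\end{proposition}

\begin{proof}
Put $T=P_BP_A$. For $x\in B$ we have
\[
d(x,A)=d(x,P_Ax)\ge d(Tx,P_Ax)\ge d(Tx,A),
\]
and the first inequality is strict unless $Tx=x$. Recurrent points lie in $B$,
so they are fixed, and Proposition \ref{prop:ent}(ii) applies.
\end{proof}

With more sets, we can use curvature to stretch a segment and a Euclidean
mechanism to fold it.

\begin{lemma}\label{lem:horseshoe}
Let $M$ be a small ball with center $p$, and suppose that some plane at $p$ has
positive sectional curvature. Then there are four closed convex subsets of $M$
and a product $T$ of their projections with $\htop(T)\ge\log2$.
\end{lemma}

\begin{proof}
Let $v,w$ be an orthonormal basis of that plane, let $\gamma(u)=\exp_p(uv)$,
and let $w(u)$ be the parallel extension of $w$. Fix a small $\ell>0$ such that
the plane spanned by $\gamma'(u)$ and $w(u)$ has positive curvature for
$0\le u\le\ell$. Let $A$ and $B$ be the images of a short interval
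$[-s_0,s_0]$ under the geodesics
\[
\alpha(s)=\exp_p(sw),\qquad \beta(t)=\exp_{\gamma(\ell)}(tw(\ell)).
\]
We identify $A$ with $[-s_0,s_0]$.

The function $\varphi(s,t)=d(\alpha(s),\beta(t))$ has a critical point at the
origin, where $\varphi_{ss},\varphi_{tt}>0$. The number $\varphi(s,s)$ is at
most the length of the curve $u\mapsto\exp_{\gamma(u)}(sw(u))$. The second
variation formula therefore gives
$\varphi_{ss}+2\varphi_{st}+\varphi_{tt}<0$ at the origin, whence
$\varphi_{st}^2>\varphi_{ss}\varphi_{tt}$. By the implicit function theorem,
$S=P_AP_B|_A$ is smooth near $0$, with
\[
S(0)=0,\qquad S'(0)=\frac{\varphi_{st}^2}{\varphi_{ss}\varphi_{tt}}>1 .
\]
Choose $s_1>0$ and $\lambda>1$ with $S(s)\ge\lambda s$ on $[0,s_1]$. Then for
each $c\in(0,s_0]$,
\begin{equation}\label{eq:stretch}
S^n([0,c])\supseteq[0,s_1]\qquad\text{for all large } n .
\end{equation}

Next fix $b$ with $\sqrt2<b<2\sqrt5/3$. For small $\epsilon>0$ put
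\[
o=\exp_p(\epsilon(2v-w)),\qquad C=\overline B(o,b\epsilon),\qquad
G=[o,\alpha(\epsilon)],\qquad W=P_AP_GP_C|_A .
\]
Magnify normal coordinates at $p$ by $1/\epsilon$ and let $\epsilon\to0$. The
metric tends to the Euclidean one, and $A,C,G$ tend to the line $\R w$, the
ball of radius $b$ about $2v-w$, and the segment from $2v-w$ to $w$. The
projections converge as well, because the limiting nearest points are unique.
Computing the three Euclidean projections, we get for $s\ge0$
\[
\lim_{\epsilon\to0}\frac{W(\epsilon s)}{\epsilon}
=-1+\frac{b\,(s+3)}{2\sqrt{(s+1)^2+4}} .
\]
By the choice of $b$, this is positive at $s=1$ and negative at $s=0$ and
$s=3$. Fix $\epsilon\le s_1/3$ with $W(\epsilon)>0$ and
$W(0),W(3\epsilon)<0$, and then $\epsilon'\in(0,\epsilon)$ with
$W(\epsilon')>0$. The images under $W$ of $J_1=[0,\epsilon']$ and
$J_2=[\epsilon,3\epsilon]$ both contain some interval $[0,c]$ with $c>0$. By
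\eqref{eq:stretch}, Proposition \ref{prop:ent}(iii) applies to the restriction
of $T=(P_AP_B)^nP_AP_GP_C$ to $A$ for large $n$.
\end{proof}

\begin{theorem}\label{thm:entropy}
For a Riemannian manifold the following are equivalent.
\begin{itemize}
\item[\rm(i)] The sectional curvature is non-positive.
\item[\rm(ii)] Every point is the center of a small ball which carries a
metric, inducing its topology, for which all its projections $P_C$ are
nonexpansive.
\item[\rm(iii)] Every point is the center of a small ball in which all products
of projections have zero topological entropy.
\end{itemize}
\end{theorem}

\begin{proof}
Under (i), sufficiently small balls are $\CAT(0)$, so (ii) holds with the metric
$d$. Proposition \ref{prop:ent}(i) shows that (ii) implies (iii), and
Lemma \ref{lem:horseshoe} shows that (iii) implies (i).
\end{proof}

\section{Cyclic Projections in Positively Curved Manifolds}

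We now turn to three sets, visited in cyclic order. Throughout this section we
assume:
\begin{itemize}
\item[\textbf{(H)}] $M$ is a small ball with center $p$ in a Riemannian
manifold of dimension $m+1\ge3$, and there is a unit vector $v$ at $p$ such
that all planes containing $v$ have positive sectional curvature.
\end{itemize}
Let $\gamma(t)=\exp_p(tv)$. A parallel orthonormal frame identifies the normal
spaces of $\gamma$ with $\R^m$. We choose it so that the Jacobi operator $R$ of
$v$ is diagonal. By \textbf{(H)}, $R$ is positive definite.

We shall first arrange that the cyclic product has a fixed point at which its
derivative is a rotation of large order $N$. A tiny disc near this point then
visits $N$ disjoint patches of $\partial C_1$ before it comes back. These
patches can be deformed independently, and we use this freedom to prescribe the
return map.

The first lemma is a curved, local relative of Ballantine's results on products
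of positive definite matrices \cite{Bal}. It is the only place where positive
curvature is used.

\begin{lemma}\label{lem:linear}
There are distinct points $p_1$, $p_2$ and $p_3=p_0=p$ on $\gamma$, and
disjoint closed balls about them, with the following property. For every
$m\times m$ matrix $L$ near $I$, there are smooth convex bodies $C_1,C_2,C_3$
in these balls, depending smoothly on $L$, such that $\partial C_i$ is
orthogonal to $\gamma$ at $p_i$, $P_{C_i}(p_{i-1})=p_i$, and
\[
\dd(P_{C_3}P_{C_2}P_{C_1})(p)\big|_{v^\perp}=L .
\]
\end{lemma}

\begin{proof}
For small $\sigma>0$ let $p_1=\gamma(\sigma)$ and $p_2=\gamma(2\sigma)$. Put
$\ell_i=d(p_i,p_{i-1})$ and $c_i=\ell_i^2/(2\sigma^2)$, so that
$c_1=c_2=\frac12$ and $c_3=2$. The outward normal of $C_i$ at $p_i$ will point
to $p_{i-1}$, and the shape operator will be
\begin{equation}\label{eq:shape}
S_i=\frac{\sigma^2}{\ell_i}\,(Y_i+c_iR),
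\end{equation}
with symmetric matrices $Y_i$ to be chosen. It is positive definite when $Y_i$
is small compared with $R$.

Parametrize the geodesic from $p_i$ to $p_{i-1}$ by arc length. Its Jacobi
operator $R_i(t)$ is symmetric and equals $R+O(\sigma)$. Let $U_i$ and $V_i$ be
the values at $\ell_i$ of the matrix solutions of $J''+R_iJ=0$ with
$(J(0),J'(0))=(I,0)$ and $(0,I)$. By (B2), the derivative in the statement is
$K^{-1}$, where
\[
K=K_1K_2K_3,\qquad K_i=U_i+V_iS_i .
\]
Iterating the integral form of the Jacobi equation gives
\begin{align*}
U_i&=I-\int_0^{\ell_i}(\ell_i-t)R_i(t)\,\dd t+\frac{\ell_i^4}{24}R^2
+O(\sigma^5),\\
V_i&=\ell_iI-\frac{\ell_i^3}{6}R+O(\sigma^4).
\end{align*}
In particular $U_i$ is symmetric up to $O(\sigma^5)$. With \eqref{eq:shape} we
obtain
\[
K_i=I+\sigma^2Y_i+O(\sigma^3),\qquad
K_i-K_i^{\top}=-\frac{c_i}3\,\sigma^4\,[R,Y_i]+O(\sigma^5),
\]
where brackets denote commutators. Consider the map
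\[
\Phi_\sigma(Y_1,Y_2,Y_3)
=\Big(\frac{K+K^\top-2I}{2\sigma^2},\ \frac{K-K^\top}{\sigma^4}\Big),
\]
whose values are pairs of a symmetric and a skew-symmetric matrix. It is a
polynomial of degree at most three in the $Y_i$. As $\sigma\to0$, it converges,
in $C^1$ on bounded sets, to
\[
\Phi_0(Y_1,Y_2,Y_3)
=\Big(\sum_iY_i,\ \ \sum_{i<j}[Y_i,Y_j]-\frac13\sum_ic_i[R,Y_i]\Big).
\]

Let $Z$ be a small diagonal matrix with distinct diagonal entries. Then
$\Phi_0$ vanishes at $Y^*=(0,Z,-Z)$. For symmetric $H$, the derivative of
$\Phi_0$ at $Y^*$ in the direction $(H,-H,0)$ is $(0,[H,Z])$, and every
skew-symmetric matrix has the form $[H,Z]$. The derivative in the direction
$(H,0,0)$ has first component $H$. Thus $\Phi_0$ is a submersion at $Y^*$.

Hence, for a fixed small $\sigma$, the map $\Phi_\sigma$ has a zero near $Y^*$
at which it is a submersion. At this zero $K=I$, all $S_i$ are positive
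definite, and $(Y_i)\mapsto K^{-1}$ is a submersion. Take a smooth local right
inverse $L\mapsto(Y_i)$ and apply Lemma \ref{lem:body} with a small
$r<\sigma/4$. By (B1), $P_{C_i}(p_{i-1})=p_i$.
\end{proof}

The next lemma is purely analytic. The equation $\nabla h(y)=y-x$ defines an
implicit gradient step $x\mapsto y$. We show that every map close to the
identity is exactly a composition of a fixed number of such steps, and that
this remains true when the equation is perturbed. We write $B_r$ for the open
ball of radius $r$ about $0\in\R^m$, fix an integer $s>m/2+2$, and put
\[
k=m(m+1),\qquad \Omega=\overline B_2\times\overline B_2\times[-1,1],\qquad
\Pi^0(x,y,t)=y-x .
\]

\begin{lemma}\label{lem:block}
For every $\eta>0$ there is $\epsilon>0$ with the following property. Let
$\Pi_1,\dots,\Pi_k:\Omega\to\R^m$ and $g:\R^m\to\R^m$ be smooth, let $g-\id$ be
supported in $B_1$, and suppose that
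\[
\|\Pi_j-\Pi^0\|_{C^{s+1}}<\epsilon,\qquad \|g-\id\|_{C^s}<\epsilon .
\]
Then there are functions $h_j\in C_c^\infty(B_3)$ with $\|h_j\|_{C^2}<\eta$ and
smooth maps $y_j:B_1\to B_2$ with $y_0=\id$ and $y_k=g$, such that on $B_1$
\begin{equation}\label{eq:step}
(\nabla h_j)(y_j)=\Pi_j\big(y_{j-1},y_j,h_j(y_j)\big),\qquad j=1,\dots,k .
\end{equation}
\end{lemma}

\begin{proof}
We take $y_j$ and $t_j=h_j\circ y_j$ as the unknown functions of $u\in\R^m$.
Then \eqref{eq:step} becomes the equation of $1$-forms
\begin{equation}\label{eq:forms}
\dd t_j=\Pi_j(y_{j-1},y_j,t_j)\cdot\dd y_j ,
\end{equation}
in which no unknown function is composed with another one.

\medskip
\noindent\textit{Step 1: an equation on a torus.}
Choose positive definite symmetric matrices
$G_1=G_2,\ G_3=G_4,\ \dots,\ G_{k-1}=G_k$ whose inverses span the space of
symmetric matrices. This space has dimension $k/2$, so they can be taken as
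close to $I$ as we like. Put $Q_j=G_j$ for odd $j$ and $Q_j=I$ for even $j$, so
that $Q_jQ_{j-1}=G_j$. On the cube $(-5,5)^m$ we set
\begin{equation}\label{eq:ansatz}
\begin{aligned}
y_j&=Q_j(u+w_j),\\
t_j&=\tfrac12|y_j|^2-\tfrac12\,u\cdot G_ju-u\cdot G_jw_j+a_j\cdot u+\tau_j .
\end{aligned}
\end{equation}
Here $a_j\in\R^m$, while $w_j$ and $\tau_j$ are vector and scalar functions on
the torus $\mathbb T=\R^m/10\mathbb Z^m$. We prescribe $w_0=0$ and $w_k=g-\id$.
Expanding the product gives
\begin{align*}
(y_j-y_{j-1})\cdot\dd y_j
={}&\dd\big(\tfrac12|y_j|^2-\tfrac12\,u\cdot G_ju-u\cdot G_jw_j\big)\\
&+G_j(w_j-w_{j-1})\cdot\dd u-G_jw_{j-1}\cdot\dd w_j .
\end{align*}
Fix $\chi\in C_c^\infty(B_{3/2})$ with $\chi=1$ on $B_1$. Then
\eqref{eq:forms} holds on $B_1$ provided that, on $\mathbb T$,
\begin{multline}\label{eq:torus}
\dd\tau_j+a_j\cdot\dd u-G_j(w_j-w_{j-1})\cdot\dd u\\
=-G_jw_{j-1}\cdot\dd w_j+\chi\,(\Pi_j-\Pi^0)(y_{j-1},y_j,t_j)\cdot\dd y_j .
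\end{multline}
The last term, extended by zero, is defined whenever the $G_j$ are near $I$ and
the $w_j,\tau_j,a_j$ are uniformly small.

Let $\mathcal X$ be the Banach space of tuples
$\zeta=(w_1,\dots,w_{k-1},\tau_1,\dots,\tau_k,a_1,\dots,a_k)$ with $w_j,\tau_j$
in the Sobolev space $H^s=H^s(\mathbb T)\subset C^2$. Let $\mathcal Y$ be the
Banach space of $1$-forms $\beta$ on $\mathbb T$ with the norm
$\|\beta\|_{H^{s-1}}+\|\dd\beta\|_{H^{s-1}}$. After moving the known term
$G_kw_k\cdot\dd u$ to the right, we write \eqref{eq:torus} as
\[
\Lambda\zeta=\mathcal N(\zeta),
\]
where $\Lambda:\mathcal X\to\mathcal Y^k$ is the bounded linear operator given
by the left side of \eqref{eq:torus} with $w_0$ and $w_k$ replaced by $0$.

\medskip
\noindent\textit{Step 2: a right inverse of $\Lambda$.}
Let $\beta_1,\dots,\beta_k\in\mathcal Y$. The Hodge decomposition gives
$\beta_j=\dd\psi_j+b_j\cdot\dd u$, with $\psi_j$ of mean zero and $b_j$
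divergence free. Both $\psi_j$ and $b_j$ lie in $H^s$, with norms bounded by a
multiple of $\|\beta_j\|_{\mathcal Y}$. Put $e=\sum_jG_j^{-1}b_j$.

For $\xi\ne0$ the vectors $G_j^{-1}\xi$ span $\R^m$, by the choice of the $G_j$.
Hence
\[
\Sigma(\xi):=\sum_j(G_j^{-1}\xi)(G_j^{-1}\xi)^\top\ge c\,|\xi|^2I
\]
for some $c>0$. Define $\phi_j\in H^{s+1}$, of mean zero, by the Fourier
coefficients
\[
\widehat\phi_j(\xi)
=-\sqrt{-1}\;(G_j^{-1}\xi)^\top\,\Sigma(\xi)^{-1}\,\widehat e(\xi),
\qquad\xi\ne0 .
\]
Then $\sum_jG_j^{-1}\nabla\phi_j=e-\bar e$, where $\bar e$ is the mean of $e$.
Set
\[
a_1=G_1\bar e,\quad a_2=\dots=a_k=0,\quad \tau_j=\psi_j+\phi_j,\quad
w_j=\sum_{i\le j}G_i^{-1}(\nabla\phi_i+a_i-b_i).
\]
The last sum vanishes for $j=k$, so the resulting $\zeta\in\mathcal X$ satisfies
$\Lambda\zeta=(\beta_j)$. This defines a bounded right inverse $\Gamma$ of
$\Lambda$. It commutes with the translations of $\mathbb T$, which act
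trivially on the $a_j$.

\medskip
\noindent\textit{Step 3: the nonlinear equation.}
Since $H^{s-1}$ is an algebra and $\dd(\phi\,\dd\psi)=\dd\phi\wedge\dd\psi$,
the bilinear map $(\phi,\psi)\mapsto\phi\,\dd\psi$ is bounded from
$H^s\times H^s$ to $\mathcal Y$. Composition with a smooth function is a smooth
operation on $H^s$. On bounded sets, this operation and its derivative are
bounded by a multiple of the $C^{s+1}$ norm of the function, by the Moser
estimates \cite[Chapter 13]{Tay}. As $\dd y_j=Q_j(\dd u+\dd w_j)$, it follows
that $\mathcal N$ is a smooth map from a neighborhood of $0\in\mathcal X$ to
$\mathcal Y^k$, and that for small $r$ and $\epsilon$
\[
\|\mathcal N(0)\|\le c'\epsilon,\qquad
\|D\mathcal N(\zeta)\|\le c'(r+\epsilon)\quad\text{if }\|\zeta\|\le r .
\]
The constant $c'$ depends only on $m,s,\chi$ and the $G_j$. If first $r$ and
then $\epsilon$ are chosen small, $\Gamma\mathcal N$ is a contraction of the
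ball $\|\zeta\|\le r$ into its interior. Its fixed point $\zeta$ solves
\eqref{eq:torus}.

This solution is smooth. Indeed, for $\theta\in\R^m$ near $0$, let
$\mathcal N_\theta$ be obtained from $\mathcal N$ by replacing $u$ by
$u+\theta$ in $\chi$, in $w_k$, and where $u$ occurs explicitly in
\eqref{eq:ansatz}. These data are smooth, so $\mathcal N_\theta(\zeta')$ is
jointly smooth in $(\theta,\zeta')$. Since $\Gamma$ commutes with translations,
$\zeta(\cdot+\theta)$ is the unique fixed point of the contraction
$\Gamma\mathcal N_\theta$ of the same ball. By the implicit function theorem,
$\theta\mapsto\zeta(\cdot+\theta)$ is a smooth map into $\mathcal X$. Thus all
derivatives of $w_j$ and $\tau_j$ belong to $H^s$.

\medskip
\noindent\textit{Step 4: the functions $h_j$.}
By \eqref{eq:ansatz}, the $C^2$ norms of $y_j-\id$ and $t_j$ on $B_4$ are
$O(\omega)$, where $\omega=\max_j|G_j-I|+r+\epsilon$ and the implied constant
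depends only on $m$ and $s$. We can make $\omega$ as small as we wish by
choosing the $G_j$, then $r$, then $\epsilon$. For small $\omega$, the map
$y_j$ embeds $B_4$, its image contains $\overline B_3$, and
$y_j(B_1)\subset B_2$. Fix $\chi_1\in C_c^\infty(B_3)$ with $\chi_1=1$ on $B_2$,
and put $h_j=\chi_1\cdot(t_j\circ y_j^{-1})$. Then
$\|h_j\|_{C^2}=O(\omega)<\eta$, and \eqref{eq:forms} gives \eqref{eq:step}.
\end{proof}

\begin{remark}
In \cite{AG}, Abdelgalil and Georgiou factor diffeomorphisms into optimal
transport maps by means of the Nash--Moser theorem. The case $\Pi_j=\Pi^0$ of
Lemma \ref{lem:block} is a local statement of the same kind. What we need in
addition is stability under perturbations $\Pi_j$, which may involve the value
of $h_j$ itself. The space $\mathcal Y$ serves to avoid a loss of derivatives,
in the spirit of G\"unther's approach to isometric embeddings \cite{Gun}. The
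use of translations to get smoothness goes back to Ebin and Marsden \cite{EM}.
\end{remark}

We come to the main theorem. Let $\D$ be a closed ball in $\R^m$.

\begin{theorem}\label{thm:main}
Assume \textbf{\rm(H)}, and let $f:\D\to\D$ be an orientation-preserving smooth
embedding. Then there are pairwise disjoint smooth convex bodies
$C_1,C_2,C_3\subset M$, an integer $N\ge1$ and a smooth embedding
$\iota:\D\to\partial C_3$ such that $T=P_{C_3}P_{C_2}P_{C_1}$ satisfies
\[
T^N\circ\iota=\iota\circ f .
\]
\end{theorem}

\begin{proof}
We start from the bodies of Lemma \ref{lem:linear}, with $L$ in a small compact
neighborhood $\mathcal L$ of $I$. Only $C_1$ will be deformed.

\medskip
\noindent\textit{Step 1: coordinates.}
The $v^\perp$-components of normal coordinates at $p$ give a chart $x$ of
$\partial C_3$ near $p$. Let $F$ be the defining function of $C_1$. Near $p_1$
put
\[
y=x\circ P_{C_3}P_{C_2},\qquad t=F .
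\]
By (B2), $\dd y$ is invertible on $T_{p_1}\partial C_1=\ker\dd t$. So $(y,t)$ is
a chart of $M$ centered at $p_1$, on a neighborhood which we may take
independent of $L\in\mathcal L$.

Let $\rho(x,y,t)$ be the distance between the point $x$ of $\partial C_3$ and
the point $(y,t)$. By (B1), at the origin $\rho_y=0$, $\rho_t<0$, and
$\rho_{yy}$ is positive definite. Near the origin define the $\R^m$-valued map
\[
\Pi=-\rho_y/\rho_t .
\]
The matrix $E=E(L)=\Pi_y(0)$ is symmetric, positive definite and continuous in
$L$. Again by (B1), $\Pi(x,y,0)=0$ when $y$ is the image of $x$ under the
undeformed cyclic product. Hence
\begin{equation}\label{eq:Pi}
\Pi(x,y,t)=E\,(y-Lx)+O(|x|^2+|y|^2+|t|).
\end{equation}
Multiplying both $x$ and $y$ by the fixed matrix $E(I)^{1/2}$ replaces $L$ by a
conjugate and $E(I)$ by $I$. After reparametrizing the family, we may therefore
assume that $E(L)\to I$ as $L\to I$.

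\medskip
\noindent\textit{Step 2: deformations of $C_1$.}
Let $\chi_2$ be a smooth function which equals $1$ near $p_1$ and is supported
in a very small ball about $p_1$. There is $\eta>0$ such that, for all
$L\in\mathcal L$ and all smooth $h:\R^m\to\R$ with $\|h\|_{C^2}<\eta$, the
function $F-\chi_2\cdot(h\circ y)$ defines a smooth convex body $C_1^h$ disjoint
from $C_2$ and $C_3$. Indeed, the Hessian of $F$ is uniformly positive definite
on the support of $\chi_2$. Near $p_1$ this body is $\{t\le h(y)\}$.

For fixed $x$ we have $\dd\rho=\rho_t\,(\dd t-\Pi\cdot\dd y)$. So if $x$, $y$
and $h(y)$ are close to $0$ and
\begin{equation}\label{eq:gen}
\nabla h(y)=\Pi(x,y,h(y)),
\end{equation}
then (B1) shows that the projection of $x$ onto $C_1^h$ is $(y,h(y))$. By the
definition of the chart, $T=P_{C_3}P_{C_2}P_{C_1^h}$ then maps the point of
$\partial C_3$ with coordinate $x$ to the point with coordinate $y$.

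\medskip
\noindent\textit{Step 3: choice of $N$ and $L$.}
Let $\epsilon$ be given by Lemma \ref{lem:block} for this $\eta$. We may assume
that $\D=\overline B_{1/2}$. By the disc theorem and isotopy extension
\cite[Chapter 8]{Hir}, there is a smooth isotopy $(f_\lambda)_{0\le\lambda\le1}$
of $\R^m$, supported in a compact subset of $B_1$, with $f_0=\id$ and
$f_1|_\D=f$. For $n\ge1$ put
\[
g_i=f_{i/n}\circ f_{(i-1)/n}^{-1},\qquad i=1,\dots,n .
\]
These maps preserve $B_1$, and $g_n\circ\dots\circ g_1=f_1$. Let $N=kn$, and let
$L$ be the rotation by $2\pi/N$ in the first two coordinates. Here we use
$m\ge2$. Fix $n$ so large that $L\in\mathcal L$, that
$\|g_i-\id\|_{C^s}<\epsilon$ for all $i$, and that the linear map $E(y-Lx)$ is
within $\epsilon/2$ of $\Pi^0$ in $C^{s+1}(\Omega)$.

Put $o_j=L^j(2N,0,\dots,0)$. Then $o_N=o_0$, and the points $o_1,\dots,o_N$ have
mutual distances at least $4N\sin(\pi/N)\ge8$. So the balls $o_j+B_3$,
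$1\le j\le N$, are disjoint.

\medskip
\noindent\textit{Step 4: rescaling.}
For small $\delta\in(0,1)$ and $1\le j\le N$, define on $\Omega$
\[
\Pi_j(x,y,t)
=\delta^{-1}\,\Pi\big(\delta(o_{j-1}+x),\,\delta(o_j+y),\,\delta^2t\big).
\]
Since $\Pi$ is smooth and $o_j=Lo_{j-1}$, it follows from \eqref{eq:Pi} that
$\Pi_j\to E(y-Lx)$ in $C^{s+1}(\Omega)$ as $\delta\to0$. Fix $\delta$ so small
that $\|\Pi_j-\Pi^0\|_{C^{s+1}}<\epsilon$ for all $j$, and that all the
arguments of $\Pi$ above lie in the range where Step 2 applies.

For $i=1,\dots,n$, apply Lemma \ref{lem:block} to $g_i$ and to
$\Pi_{(i-1)k+1},\dots,\Pi_{ik}$. This gives functions $h_1,\dots,h_N$. Put
\[
h(y)=\sum_{j=1}^N\delta^2\,h_j(\delta^{-1}y-o_j).
\]
The summands have disjoint supports, so $\|h\|_{C^2}<\eta$ (for the norm given
by the largest supremum of a derivative of order at most two). Suppose that
$x,y\in B_2$ satisfy $\nabla h_j(y)=\Pi_j(x,y,h_j(y))$. Multiplying by $\delta$,
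we see that the points $\delta(o_{j-1}+x)$ and $\delta(o_j+y)$ satisfy
\eqref{eq:gen}, so $T$ maps the first to the second. Therefore
\eqref{eq:step} yields
\[
T^k\big(\delta(o_{(i-1)k}+u)\big)=\delta\big(o_{ik}+g_i(u)\big),
\qquad u\in B_1,\quad i=1,\dots,n .
\]
Composing these identities and using $o_N=o_0$, we obtain
\[
T^N\big(\delta(o_0+u)\big)=\delta\big(o_0+f_1(u)\big),\qquad u\in B_1 .
\]
The bodies $C_1^h,C_2,C_3$ and the embedding
$\iota(u)=x^{-1}(\delta(o_0+u))$ have the required properties.
\end{proof}

\begin{remark}
The problem of realizing prescribed dynamics by rescaled iterates of maps close
to the identity goes back to Ruelle and Takens \cite{RT}. Turaev \cite{Tur}
realized a dense set of maps, and Berger, Gourmelon and Helfter \cite{BGH}
realized all orientation-preserving diffeomorphisms of the ball. The idea of
spreading $f$ along a long periodic orbit comes from this line of work. Those
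results allow arbitrary small perturbations of the map. In
Theorem \ref{thm:main} the map must remain a product of three projections, and
the deformation is a single scalar function.
\end{remark}

\begin{remark}
Since $f$ may have positive entropy, Theorem \ref{thm:main} fails for two sets
(Proposition \ref{prop:twosets}), for any number of sets with a common point
(Theorem \ref{thm:common}), and for any number of sets in a $\CAT(0)$ ball.
Also, $N$ cannot be bounded independently of $f$. Indeed, \eqref{eq:two} bounds
the Lipschitz constant of $T$, and hence $\htop(T)$, in terms of $M$ alone. We
do not decide whether three sets in cyclic order can have positive entropy when
some curvature is positive but \textbf{(H)} fails. There,
Lemma \ref{lem:horseshoe} uses four sets with repetitions.
\end{remark}

\begin{corollary}\label{cor:chaos}
Assume \textbf{\rm(H)}. Each of the following occurs for the cyclic product $T$
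of some three pairwise disjoint smooth convex bodies in $M$.
\begin{itemize}
\item[\rm(i)] $\htop(T)>0$, and this persists under all sufficiently
$C^2$-small perturbations of the three defining functions.
\item[\rm(ii)] For all $x$ in a non-empty open subset of $M$, none of the
sequences $\{T^{qn}(x)\}_n$, $q\ge1$, is asymptotically regular.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Take $f$ with a Smale horseshoe in the interior of $\D$. By (B1), a
$C^2$-small change of the defining functions changes $T^N$, read in the chart
$x$, little in $C^1$. Hyperbolic sets persist under such changes \cite{KH}.

(ii) Let $f$ be a rotation of the first two coordinates by an irrational
multiple of $\pi$, and let $O$ be the set of interior points of $\D$ not fixed
by $f$. Since $T$ maps $M$ continuously into $\partial C_3$, the set
$T^{-N}(\iota(O))$ is open in $M$, and it contains $\iota(O)$. For $x$ in this
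set, $d(T^{qNn}x,T^{qN(n+1)}x)$ is bounded away from $0$ for $n\ge1$. The claim
follows from the triangle inequality.
\end{proof}

\begin{example}
Identify $SU(2)$ with the unit sphere $\mathbb S^3\subset\R^4$. Every closed
ball $M$ of radius less than $\pi/4$ is a $\CAT(1)$ space of the kind
considered in \cite{CJL}, and it satisfies \textbf{(H)} with $m=2$. For two
intersecting closed convex subsets of $M$, the alternating projections converge
\cite{CJL}.

Now let $f$ be Katok's area-preserving Bernoulli diffeomorphism of the disc
\cite{Kat}, and take the three bodies given by Theorem \ref{thm:main}. Almost
every forward orbit of $f$ is dense in $\D$, and $T^N$ is a submersion into
$\partial C_3$ near $\iota(\D)$. Hence, for almost every starting point in a
non-empty open subset of $SU(2)$, the cluster points of the sequence
\eqref{eq:cyclic} include the whole two-dimensional disc $\iota(\D)$. By
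Corollary \ref{cor:chaos}(i) and polynomial approximation, $M$ also contains
three semialgebraic convex bodies whose cyclic product has positive entropy.

Theorem \ref{thm:main} applies in the same way to the pure state space
$\mathbb{CP}^{n-1}$ of $M_n(\mathbb C)$ for $n\ge3$. For $n=2$ this space is a
$2$-sphere, and Lemma \ref{lem:horseshoe} gives products of projections of
positive entropy in each of its small balls.
\end{example}

\end{document}
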